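\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hr}{\hat r}

\begin{document}

\title{The Price of Indexing in Restless Markov Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An index policy scores every arm using information about that arm alone and pulls the arm with the best score. For restless Markov bandits such policies are known to be suboptimal. We determine by how much. With $K$ arms, horizon $T$ and $N=\min\{K,T\}$, every deterministic index policy earns only an $O(\sqrt{(\log N)/N})$ fraction of the optimal reward on some problem, while a new and easily computed index earns an $\Omega(1/\sqrt N)$ fraction on every problem. Randomization does not improve the dependence on $T$, and a constant fraction for every number of arms requires telling the arms $\Omega(T)$ bits about each other. If the arms start in their stationary distributions, a constant fraction is attainable without any such information.
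\end{abstract}

\section{Introduction}

In a restless Markov bandit each of $K$ arms carries a Markov chain that moves at every time step, whether or not the arm is pulled. The player pulls one arm per step, collects a reward that depends on the state of this arm, and sees this state and no other. The standard application is a radio that can sense one of several channels at a time. A pull thus serves two purposes: it earns a reward, and it shows when the arm will be worth pulling again.

Many of the best known bandit policies are \emph{index policies}, which evaluate each arm separately. Examples are the Gittins index \cite{gittins}, UCB \cite{ucb}, and Whittle's index for restless arms \cite{whittle}. Their attraction is that they avoid the joint state space, whose size is exponential in $K$. Ortner, Ryabko, Auer and Munos \cite{oram} obtained $\tilde O(\sqrt T)$ regret against the optimal policy by working in the joint state space. They also showed that every index policy acts suboptimally on some problem. Their example has three arms and leaves open whether the loss matters. If some index were always within a small factor of optimal, there would be little reason to use anything else.

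The answer is known for positively correlated two-state arms and average reward. Guha, Munagala and Shi \cite{gms} showed that the myopic index can lose a factor $\Omega(K)$ there, that the best index can lose a constant factor, and that an index tuned by one global Lagrange multiplier loses at most a factor $2+\varepsilon$. Whittle's index for two-state arms is studied in \cite{liuzhao}, and approximations to it for more states in \cite{liu,liujia}. For arms whose dynamics depend on the actions, particular indices are known to fail \cite{ww,gms,ghosh}. For the general model of \cite{oram}, we know of no unbounded loss that applies to all index policies, and of no index that improves on the trivial factor $N=\min\{K,T\}$ over a horizon $T$.

Here we show that the factor lost by the best index policy is $\sqrt N$, up to $\sqrt{\log N}$. The lower bound allows the index to be an arbitrary function of time and of the parameters and whole history of its arm. A polynomial loss remains if the arms share randomness and a few global parameters. The upper bound is attained by adding an exploration score to the myopic index, whereas Whittle's index can lose a factor of order $N$. The loss requires arms that are synchronized with each other: for stationary arms we give an index policy that loses at most a factor $25$ at every horizon.

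Several ideas are borrowed. Our exploration score is a version of the top-quantile test of Kleinberg and Raghu \cite{kr}. Hiding useful players among others that compete for a small set of items is familiar from communication lower bounds for allocation problems \cite{dno}. The inequality that makes this work against every index is of reverse hypercontractive type \cite{borell,mos}, and is close in spirit to Talagrand's control by several points \cite{tal}. For stationary arms we use Whittle's relaxation and a fixed priority order; a similar independence argument for priorities appears in \cite[Appendix~B.4]{guha}.

\section{Preliminaries}

Arm $j\in\{1,\dots,K\}$ is described by a finite state space $S_j$, an irreducible transition matrix $P_j$, mean rewards $r_j:S_j\to[0,1]$, and the distribution $\nu_j$ of its first state. The trajectories $X_j(1),X_j(2),\dots$ of different arms are independent. Pulling $j$ at step $t$ reveals $X_j(t)$ and yields a reward with mean $r_j(X_j(t))$, which given this state is independent of everything else.

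We write $V$ for the expected reward in $T$ steps of the policy under discussion. The largest such value among policies that know the descriptions of all arms is $V^*$. It is attained by a deterministic policy $\pi^*$ that uses only the observed states. The optimal average reward is $\rho^*:=\limsup_T V^*/T$, and the average reward of a policy is $\liminf_T V/T$. The \emph{belief} of arm $j$ at step $t$ is the distribution of $X_j(t)$ given the earlier observations, and $\hr_j(t)$ is the mean of $r_j$ under this belief. Logarithms are to base $2$.

\subsubsection{Index Policies}
A \emph{deterministic index policy} assigns to arm $j$ at step $t$ a real number, its index. The index may depend in any way on $t,j,K,T$, on the description of arm $j$, and on the times and outcomes of the earlier pulls of arm $j$. The arm with the largest index is pulled. Here and below, ties go to the smallest $j$.

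In a \emph{randomized} index policy the indices may also depend on a random seed, which is common to all arms and independent of the problem and its trajectories. In a policy with \emph{$b$ bits of advice} they may further depend on a message in $\{0,1\}^b$, computed beforehand from the descriptions of all arms. A deterministic index is \emph{belief-based} if it depends only on $j$, $K$, the description of the arm and its current belief. The myopic index $\hr_j(t)$ is of this kind, as is Whittle's average-reward index where it is defined.

\subsubsection{Two Observations}
We will use the following repeatedly. Both concern an arbitrary deterministic policy that uses only the observed states.
\begin{description}
\item[(O1)] Given the history of the policy, the trajectories are still independent, each being its Markov chain conditioned on the observed values. Indeed, the event that a given history occurs is an intersection of events $\{X_j(t)=s\}$.
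\item[(O2)] Whether arm $j$ is pulled at least once in an interval starting at step $\tau$ is determined by the trajectories of the other arms and the observations of arm $j$ before $\tau$. Indeed, these suffice to run the policy up to the first such pull. For $\tau=1$ the event is therefore independent of arm $j$.
\end{description}

\section{Examples}

The first example shows that the usual indices can lose a factor of order $K$. The second introduces the arms on which every index will fail.

\begin{example}\label{ex:whittle}
Let $T=K\ge2$. Each of the first $K-1$ arms is \emph{live} with probability $1/K$ and \emph{dead} otherwise. Its state consists of this attribute and a clock, and it pays $1$ if it is live and is pulled at step $T$. Arm $K$ always pays $1/K^2$. Inspecting the first $K-1$ arms in turn earns $1-(1-1/K)^{K-1}\ge\frac12$. The myopic policy pulls arm $K$ until the last step and earns at most $2/K$.

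Whittle's index is the smallest price $\lambda$ per pull at which not pulling is optimal for the arm on its own. For $\lambda\ge0$, a strategy that inspects one of the first $K-1$ arms nets at most $1/K-\lambda$, which a single blind pull at step $T$ also achieves. These arms therefore have index $0$ before step $T$, and Whittle's policy behaves like the myopic one.
\end{example}

\begin{example}\label{ex:types}
Let $d,M\ge2$, $n:=dM$ and $T\ge2n$, and write $[M]:=\{1,\dots,M\}$. An arm of \emph{type} $y\in[M]^d$ is live with probability $1/d$. If live, it pays $1$ at the $d$ steps $n+(i-1)M+y_i$, $i=1,\dots,d$. It pays nothing otherwise. Its states are the pairs $(t,\mathrm{live})$ and $(t,\mathrm{dead})$ for $t\le T$, and a state $\star$ entered after step $T$. From $\star$ it restarts with probability $\frac12$ and otherwise stays. This chain is irreducible and aperiodic.

Suppose that $n$ arms have independent uniform types. Inspect them in the first $n$ steps, and then pull a paying arm whenever there is one. A given arm pays at a given step in $\{n+1,\dots,2n\}$ with probability $1/n$. On average over the types, this policy therefore earns
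\begin{equation}\label{eq:spread}
 n\bigl(1-(1-\tfrac1n)^n\bigr)\ge0.63\,n .
\end{equation}
In contrast, any number of arms of a single type yield at most $d$.

Thus the value of inspecting an arm depends on which other arms are inspected. However, hiding the $n$ useful arms among many identical ones does not defeat every index. For instance, at step $t\le n$ an index can favour the arms that may pay at step $n+t$, and the identical arms pass this test at only $d$ steps. We will need useless arms that pass every test.
\end{example}

\section{Main Results}

Throughout, ${\rm const}$ is an absolute constant, and the problems in the lower bounds have $V^*>0$.

\begin{theorem}\label{thm:main}
Let $K,T\ge2$ and $N:=\min\{K,T\}$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:block} is a deterministic index policy that on every problem with $K$ arms and horizon $T$ achieves
\[ V\ \ge\ \frac{V^*}{72\,\lceil\sqrt N\rceil}. \]
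\item[(b)] For every deterministic index policy there is a problem with $K$ aperiodic arms, each with at most $2T+1$ states, on which
\[ V\ \le\ {\rm const}\cdot\sqrt{\frac{\log N}{N}}\cdot V^* . \]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:avg}
For every $K\ge2$ some deterministic index policy has average reward at least $\rho^*/(72\lceil\sqrt K\rceil)$ on all problems with $K$ arms. Every belief-based index has average reward at most ${\rm const}\cdot\sqrt{(\log K)/K}\cdot\rho^*$ on some problem with $K$ (possibly periodic) arms and $\rho^*>0$.
\end{corollary}

Neither randomization nor a few global parameters, such as a Lagrange multiplier of bounded precision, remove the loss.

\begin{theorem}\label{thm:advice}
\begin{enumerate}
\item[(a)] For all $T\ge2$ and $b\ge0$ there is a $K$ such that every randomized index policy with $b$ bits of advice has, on some problem with $K$ aperiodic arms,
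\[ V\ \le\ {\rm const}\cdot\sqrt{\frac{b+\log T}{T}}\cdot V^* . \]
\item[(b)] There is a $c>0$ such that for all large $K$, all $T\ge K$ and all $b\le c\log K$, every such policy has $V\le K^{-c}\,V^*$ on some problem with $K$ aperiodic arms.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) uses many arms: $\log K=O((b+\log T)\log T)$. Part (b) shows that the loss is also polynomial in the number of arms. All lower bounds apply to indices that learn the parameters of their arm from its history, since these are a special case of our definition.
\end{remark}

The arms of Example~\ref{ex:types} have synchronized clocks. Without synchronization the price of indexing is bounded.

\begin{theorem}\label{thm:stat}
If every $\nu_j$ is the stationary distribution of $P_j$, then for all $K$ and $T$ the randomized index policy of Algorithm~\ref{alg:stat} achieves $V\ge V^*/25$. If all arms are aperiodic and the $\nu_j$ are arbitrary, running it afresh with horizons $1,2,3,\dots$ gives average reward at least $\frac2{15}\rho^*$.
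\end{theorem}

\begin{remark}
In both algorithms the index of arm $j$ is computable in time polynomial in $|S_j|$ and $T$. Neither needs indexability or a bound on mixing times or diameters. Algorithm~\ref{alg:stat} does not use $K$, and its arms randomize independently.
\end{remark}

\section{Constructing the Indices}

\subsubsection{Scores for Exploration}
An arm cannot know whether its future rewards will coincide with those of other arms. It can, however, claim each future step only on an event of small probability. If $L$ independent arms each do so with probability at most $1/(4L)$, then a claim is usually uncontested, whatever the arms are. The score of an arm is the most it can claim in this way.

Set $L:=\lceil\sqrt N\rceil\le K$. Divide the horizon into blocks $B_1,\dots,B_m$ of $L$ steps, the last one possibly shorter. Consider a block $B_i$ with $i<m$, let $\tau$ be its first step, and let $p$ be the belief of arm $j$ at step $\tau$. For $t\in B_{i+1}$ define
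\begin{equation}\label{eq:score}
 u_j(t):=\max_g\ \sum_{s\in S_j}p(s)\,g(s)\,(P_j^{\,t-\tau}r_j)(s),
\end{equation}
where $g$ ranges over the functions $S_j\to[0,1]$ with $\sum_s p(s)g(s)\le\frac1{4L}$. The maximum is found by sorting the states. The \emph{score} of arm $j$ in block $B_i$ is $u_j:=\sum_{t\in B_{i+1}}u_j(t)$. In the last block all scores are $0$.

\begin{algorithm}[t]
\caption{The block index}\label{alg:block}
\textbf{Input for arm $j$:} its description, $T$, and the block length $L$.
\begin{itemize}
\item[$\rhd$] At the start of each block, compute the score $u_j$.
\item[$\rhd$] At step $t$, the index is $\max\{\hr_j(t),\,u_j/2\}$ if arm $j$ has not yet been pulled in the current block, and $\hr_j(t)$ otherwise.
\end{itemize}
\end{algorithm}

\subsubsection{Plans for Stationary Arms}
A stationary arm can shift its activity in time without changing its value, and so can avoid the other arms by a random delay. For $T=1$ we use the myopic index, which is optimal. For $T\ge2$ set $h:=\lfloor(T+1)/3\rfloor$, so that $3h-1\le T\le4h$.

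A \emph{plan} for arm $j$ is a randomized rule that decides in each of $h$ consecutive steps whether to pull this arm, based on the states seen at its own earlier pulls. Let $R_j(x)$ be the largest expected reward of a plan with at most $x$ expected pulls, when the arm is stationary. This is a constrained finite-horizon MDP, whose state is the step and the time and outcome of the last pull, so it is solved by a linear program. Since plans can be mixed, $R_j$ is concave and nondecreasing with $R_j(0)=0$. The same holds for
\[ \textstyle W(x):=\max\bigl\{\sum_jR_j(x_j)\ \big|\ x_j\ge0,\ \sum_jx_j\le x\bigr\}. \]

In Algorithm~\ref{alg:stat} the arms first bid for $h$ units of budget, and then each follows a plan that fits the budget it has won. If a requested pull is granted late, the state seen then allows the arm to simulate the observations it missed.

\begin{algorithm}[t]
\caption{The index for stationary arms}\label{alg:stat}
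\textbf{Input for arm $j$:} its description and $T$.
\begin{itemize}
\item[$\rhd$] In steps $1,\dots,h$ the index is $R_j(k+1)-R_j(k)$, where $k$ is the number of pulls of arm $j$ so far. Let $k_j$ be this number after step $h$. Discard the observations.
\item[$\rhd$] If $k_j=0$, the index is $-1$ from now on. Otherwise draw a delay $\Delta_j$ uniformly from $\{0,\dots,h-1\}$ and start a plan attaining $R_j(k_j)$ at step $h+\Delta_j+1$.
\item[$\rhd$] When the plan requests a pull, suspend the plan. The arm is \emph{waiting} from that step until it is pulled. Its index is $R_j(k_j)/k_j$ while waiting and $-1$ otherwise. Pulls of a waiting arm are \emph{recorded}; all others are ignored.
\item[$\rhd$] At a recorded pull, sample the states since the previous recorded pull (or since the start of the plan) from their conditional distribution given the recorded states. Use them to advance the plan through the current step.
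\end{itemize}
\end{algorithm}

\section{Random Product Measures That Meet Every Large Set}

For the lower bounds we need a distribution on types with two properties that pull in opposite directions. Its types should pay almost entirely within one small set of steps. Yet it should give noticeable mass to any set of types that an index might favour.

Let $n=dM\ge16$, let $F$ be an integer with $16\le F\le n$, and define $q\in(0,1)$ by
\begin{equation}\label{eq:q}
 n^{-2q}=2/\sqrt F .
\end{equation}
Let $Z=(Z_{i,l})_{i\le d,\,l\le F}$ have independent entries, uniform on $[M]$. Set
\[
 w_i(a):=\frac{|\{l:Z_{i,l}=a\}|}{F}+\frac1{n^2},\qquad w(y):=\prod_{i=1}^dw_i(y_i),
\]
and let $\beta_Z$ be the probability distribution on $[M]^d$ proportional to $w$. Coordinate $i$ of $y$ is \emph{stray} if $y_i\notin\{Z_{i,1},\dots,Z_{i,F}\}$.

\begin{theorem}\label{thm:tool}
\begin{enumerate}
\item[(i)] For every $Z$ and every integer $k\ge1$, a type drawn from $\beta_Z$ has $k$ or more stray coordinates with probability at most $n^{-k}$.
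\item[(ii)] Let $f:[M]^d\to[0,1]$ have average at least $u>0$ under the uniform distribution. Then with probability at least $1-u$ over $Z$,
\[ \textstyle\sum_y\beta_Z(y)f(y)\ \ge\ \frac12\,u^{3/q}. \]
\end{enumerate}
\end{theorem}
The appendix contains the proof.

\section{Proofs}

We begin with Algorithm~\ref{alg:block}. The $L$ arms with the largest scores in a block are its \emph{leaders}. Let $U_i$ be the expected sum of the scores of the leaders of $B_i$. Let $\Gamma_i$ be the same expected sum restricted to the leaders that are pulled during $B_i$. Put
\[ \textstyle U:=\sum_iU_i,\qquad \Gamma:=\sum_i\Gamma_i,\qquad \Phi_i:=\sum_{t\in B_i}\E\max_j\hr_j(t). \]
All these quantities refer to the run of Algorithm~\ref{alg:block}.

\begin{lemma}\label{lem:opt}
$V^*\le L\,\Phi_1+9L\,U$.
\end{lemma}
\begin{proof}
Run $\pi^*$ on the same trajectories as the algorithm. By (O2), the event that $\pi^*$ pulls $j$ during $B_1$ is independent of arm $j$. At most $L$ of these events occur. Hence the expected reward of $\pi^*$ at a step $t\in B_1$ is at most
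\[ L\max_j\E\,r_j(X_j(t))=L\max_j\E\,\hr_j(t)\le L\,\E\max_j\hr_j(t). \]
This accounts for the term $L\Phi_1$.

Now fix $i<m$ and condition on the history of the algorithm before the first step $\tau$ of $B_i$. The scores in $B_i$ are then fixed, and by (O1) the arms are independent. Let $D_j$ be the event that $\pi^*$ pulls $j$ at some step up to $T$, and let $C_j\subseteq D_j$ be the event that it does so during $B_i\cup B_{i+1}$. Set
\[ a_j:=\max\{\Pr(D_j),\ 4L\Pr(C_j)\}. \]
At most $N\le L^2$ of the $D_j$ and at most $2L$ of the $C_j$ occur, so
\begin{equation}\label{eq:aj}
 \textstyle a_j\le4L\qquad\text{and}\qquad\sum_ja_j\le9L^2 .
\end{equation}

Arms with $a_j=0$ contribute nothing. For the others let $g(s):=\Pr(C_j\mid X_j(\tau)=s)/a_j$. By (O2), $D_j$ is independent of arm $j$, so $g\le\Pr(D_j)/a_j\le1$. The mean of $g$ is $\Pr(C_j)/a_j\le1/(4L)$. Thus $g$ is admissible in \eqref{eq:score}. Again by (O2), $C_j$ depends on arm $j$ only through its states before $\tau$. The Markov property then gives, for $t\in B_{i+1}$,
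\[
 \E\bigl[r_j(X_j(t))\,\one_{C_j}\bigr]
 =a_j\,\E\bigl[g(X_j(\tau))\,(P_j^{\,t-\tau}r_j)(X_j(\tau))\bigr]\le a_j\,u_j(t).
\]
So $\pi^*$ earns at most $\sum_ja_ju_j$ in $B_{i+1}$. By \eqref{eq:aj} the numbers $a_j/(9L)$ lie in $[0,1]$ and sum to at most $L$. Hence $\sum_ja_ju_j$ is at most $9L$ times the sum of the $L$ largest scores. Take expectations and sum over $i$. \qed
\end{proof}

\begin{lemma}\label{lem:claims}
$\Phi_{i+1}\ge\Gamma_i-U_i/4$ for all $i<m$.
\end{lemma}
\begin{proof}
Condition again on the history before the first step $\tau$ of $B_i$, and fix $t\in B_{i+1}$. For each leader $j$ let $g_j$ attain the maximum in \eqref{eq:score}. Using an auxiliary independent coin, let $A_j$ be an event that has probability $g_j(X_j(\tau))$ given the trajectories. Then
\[ \Pr(A_j)\le\tfrac1{4L}\qquad\text{and}\qquad\E\bigl[r_j(X_j(t))\one_{A_j}\bigr]=u_j(t). \]
Let $Q_j$ be the event that the algorithm pulls $j$ during $B_i$. Let $G_j$ be the event that $Q_j$ occurs and that $A_{j'}$ fails for all other leaders $j'$. By (O1) and (O2), $G_j$ is independent of arm $j$ and its coin. Also $\Pr(G_j)\ge\Pr(Q_j)-\frac14$.

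On $Q_j$, arm $j$ has been observed at a step in $[\tau,t)$. By (O1) and the Markov property, $\hr_j(t)$ then remains the conditional mean of $r_j(X_j(t))$ if, besides the history before $t$, we are given all states at step $\tau$ and all coins. The events $A_j\cap G_j$ are determined by this information and are disjoint. Summing over leaders,
\begin{align*}
 \E\max_j\hr_j(t)&\ge\sum_j\E\bigl[\hr_j(t)\one_{A_j\cap G_j}\bigr]
 =\sum_j\E\bigl[r_j(X_j(t))\one_{A_j\cap G_j}\bigr]\\
 &=\sum_ju_j(t)\Pr(G_j)\ \ge\ \sum_ju_j(t)\bigl(\Pr(Q_j)-\tfrac14\bigr).
\end{align*}
Sum over $t\in B_{i+1}$ and take expectations. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(a).}
Let $J$ be the expected sum, over all steps, of the index of the pulled arm. At the $l$-th step of a block, one of the $l$ arms with the largest scores has not yet been pulled in that block. So the winning index is at least half the $l$-th largest score, and $J\ge U/2$. The winning index is also at least $\max_j\hr_j(t)$, so Lemma~\ref{lem:claims} gives $J\ge\Phi_1+\Gamma-U/4$.

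If the index of the pulled arm $j$ exceeds $\hr_j(t)$, then it equals $u_j/2$, and $j$ ranks first by score among the arms not yet pulled in the block. Thus $j$ is a leader, and this happens at most once per leader and block. Therefore $V\ge J-\Gamma/2$. Adding the two bounds on $J$,
\[ 2V\ \ge\ \tfrac12U+\bigl(\Phi_1+\Gamma-\tfrac14U\bigr)-\Gamma\ =\ \Phi_1+\tfrac14U . \]
By Lemma~\ref{lem:opt}, $V^*\le36L(\Phi_1+U/4)\le72L\,V$. \qed
\medskip

For the lower bounds we use the arms of Example~\ref{ex:types}, together with \emph{null} arms that have one state and pay nothing. Given $Z$ and an integer $k$, a type or arm with fewer than $k$ stray coordinates is a \emph{decoy}.

\begin{lemma}\label{lem:decoy}
A deterministic policy that pulls only decoys and null arms in the first $2n$ steps has $V\le dF+2Mk$.
\end{lemma}
\begin{proof}
Nothing is paid between step $2n$ and the horizon. By (O2), whether an arm is pulled in the first $2n$ steps is independent of whether it is live. So the expected number of live arms pulled in these steps is at most $2n/d=2M$. Each of them pays at fewer than $k$ steps outside the set $\{n+(i-1)M+Z_{i,l}\}$, which has at most $dF$ elements. \qed
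\end{proof}

We write $I_{t,j}(y)$ for the index at step $t$ of arm $j$ if it has type $y$ and has not yet been pulled.
\medskip

\noindent\textbf{Proof of Theorem~\ref{thm:main}(b).}
We may assume that $N$ is large. Take
\[ F:=16,\qquad M:=\bigl\lfloor\sqrt{N/\log N}\bigr\rfloor,\qquad d:=\bigl\lfloor N/(3M)\bigr\rfloor,\qquad k:=\lceil9/q\rceil+1 . \]
Then $3n\le N$. By \eqref{eq:q} we have $1/q=2\log n$, so $k=O(\log N)$. All arms $j>3n$ are null.

\emph{Choice of $Z$.} For $t\le2n$ and $j\le3n$, let $\theta_{t,j}$ be the $\lceil M^d/n^3\rceil$-th largest of the numbers $I_{t,j}(y)$. At least an $n^{-3}$ fraction of the types have $I_{t,j}\ge\theta_{t,j}$, and at most an $n^{-3}$ fraction have $I_{t,j}>\theta_{t,j}$. Apply Theorem~\ref{thm:tool}(ii) to the $6n^2$ sets $\{I_{t,j}\ge\theta_{t,j}\}$. Since $6n^2\cdot n^{-3}<1$, we can fix a $Z$ for which each of them has $\beta_Z$-measure at least $\frac12n^{-9/q}>n^{-k}$. By Theorem~\ref{thm:tool}(i), each of these sets contains a decoy.

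\emph{Choice of the types.} For $t=1,\dots,2n$ in turn, maximize $I_{t,j}(y)$ over all decoy types $y$ and all $j\le3n$ that have no type yet. Call the maximizing arm $j_t$ and give it the maximizing type. The $n$ remaining arms $j\le3n$ are \emph{good}.

If the good arms receive independent uniform types, then with probability at least $1-2/n$,
\begin{equation}\label{eq:low}
 I_{t,j}(\text{type of }j)\le\theta_{t,j}\qquad\text{for all good $j$ and all $t\le2n$.}
\end{equation}
No policy earns more than $n$. So by \eqref{eq:spread} we can fix types that satisfy \eqref{eq:low} and give $V^*\ge0.63n-2\ge n/2$.

\emph{The index policy on this problem.} We claim that at each step $t\le2n$ it pulls a null arm or one of $j_1,\dots,j_t$. If this holds before step $t$, then $j_t,\dots,j_{2n}$ and the good arms are all still unpulled. By its choice, $j_t$ beats $j_{t+1},\dots,j_{2n}$ at step $t$. It would also beat any good arm $j$ that carried a decoy type with $I_{t,j}\ge\theta_{t,j}$, and such a type exists. By \eqref{eq:low} it therefore beats the good arms. This proves the claim, and Lemma~\ref{lem:decoy} yields
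\[ \frac V{V^*}\le\frac{16d+2Mk}{n/2}=\frac{32}M+\frac{4k}d=O\Bigl(\sqrt{\tfrac{\log N}N}\Bigr). \]
\qed
\medskip

\noindent\textbf{Proof of Corollary~\ref{cor:avg}.}
Run Algorithm~\ref{alg:block} with $L=\lceil\sqrt K\rceil$ and infinitely many blocks. For $T\ge K$ this policy agrees with the one for horizon $T$ except in the last $2L$ steps, which gives the first claim.

For the second, take $N=K$ in the preceding proof, and let the arms of Example~\ref{ex:types} restart directly after every $2n$ steps. The analysis of the first $2n$ steps is unchanged. At the start of each period all beliefs return to their initial values. A belief-based index therefore earns at most $16d+2Mk$ in every period, while the good arms yield at least $n/2$. \qed
\medskip

\noindent\textbf{Proof of Theorem~\ref{thm:advice}.}
We fix $d,M,F$ at the end. Put
\[ \Lambda:=2^bn,\qquad K_0:=\Lambda^{3+\lceil9/q\rceil},\qquad k:=1+\lceil\log K_0/\log n\rceil . \]
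Draw a problem at random as follows. Draw $Z$, and independently a uniform set of $n$ good arms among the first $K_0$. The good arms receive independent uniform types, and the other arms $j\le K_0$ receive independent types from $\beta_Z$. Any further arms are null. By \eqref{eq:spread}, $\E V^*\ge0.63n$.

Fix the seed, a message, and a step $t\le2n$. Rank the pairs $(j,y)$ with $j\le K_0$ by $I_{t,j}(y)$, breaking ties by $j$ and then arbitrarily. Call the top $\Lambda^{-3}$ fraction of the pairs \emph{favoured}, and call an arm favoured if it forms a favoured pair with its type. Let $f(y)$ be the fraction of the $j\le K_0$ for which $(j,y)$ is favoured. Then $f$ has average $\Lambda^{-3}$. We bound three probabilities.
\begin{enumerate}
\item Some good arm is favoured with probability at most $n\Lambda^{-3}\le\Lambda^{-2}$.
\item By Theorem~\ref{thm:tool}(ii), the bound $\sum_y\beta_Z(y)f(y)\ge\frac12\Lambda^{-9/q}$ fails with probability at most $\Lambda^{-3}$.
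\item Fix a $Z$ satisfying this bound, and fix the set of good arms. The number of favoured arms that are not good is a sum of independent indicators with mean $\mu\ge\Lambda^3/2-n\ge\Lambda^3/4\ge4n$. By Chebyshev's inequality it is below $2n$ with probability at most $4/\mu\le\Lambda^{-2}$.
\end{enumerate}
There are $2\Lambda$ choices of message and step. Further, by Theorem~\ref{thm:tool}(i) all types drawn from $\beta_Z$ are decoys, except with probability $K_0n^{-k}\le1/n$. So with probability at least $1-7/n$, for every message and every $t\le2n$, at least $2n$ decoys and no good arms are favoured.

In that case, at each step $t\le2n$ some favoured decoy is still unpulled, and it beats all unpulled good arms. Hence no good arm is pulled in these steps, whichever message is sent. Apply Lemma~\ref{lem:decoy}, use the bound $n$ in the remaining case, and average over the seed. This gives $\E V\le dF+2Mk+7$. Some problem therefore has
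\begin{equation}\label{eq:ratio}
 \frac V{V^*}\le\frac{dF+2Mk+7}{0.63\,n}=O\Bigl(\frac FM+\frac kd\Bigr).
\end{equation}

For (a) we may assume that $T/(b+\log T)$ is large. Take $F:=16$, $M:=\lfloor\sqrt{T/(b+\log T)}\rfloor$, $d:=\lfloor T/(2M)\rfloor$ and $K:=K_0$. Then $1/q=2\log n$ and $k=O(\log\Lambda)=O(b+\log T)$, so \eqref{eq:ratio} is $O(1/M)$.

For (b) take $d:=F:=\lfloor K^{1/1320}\rfloor$ and $M:=F^2$, and let $b\le\frac1{440}\log K$. Then $n=F^3\le K^{1/440}$, and $q\ge1/24$ because $\sqrt F/2\ge F^{1/4}$. Hence $K_0\le\Lambda^{219}\le K$ and $k=O(1)$, so \eqref{eq:ratio} is $O(1/F)$. Any $c<1/1320$ will do. \qed
\medskip

It remains to analyse Algorithm~\ref{alg:stat}.

\begin{lemma}\label{lem:relax}
For stationary arms, $V^*\le10\,W(h)$. For aperiodic arms with any initial distributions, $h\rho^*\le(1+K/h)\,W(h)$.
\end{lemma}
\begin{proof}
As rewards are nonnegative, it suffices to bound the optimal policy $\pi^*$ for horizon $4h$. Consider the $i$-th quarter of this horizon. We define a plan for arm $j$ that imitates $\pi^*$ there.

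The plan first simulates the trajectories of all other arms. By (O2) these determine whether $\pi^*$ pulls $j$ before the quarter. If it does, the plan pulls at its first step, samples the earlier states of the arm from their conditional distribution given the observed state, and replays $\pi^*$ on them. In either case the plan pulls whenever the simulated $\pi^*$ pulls $j$ within the quarter.

The simulated trajectories have the correct joint distribution. So the plan earns at least what $\pi^*$ earns from $j$ in the quarter. Its expected number of pulls is at most that of $\pi^*$ on $j$ in the first $ih$ steps. Hence $\pi^*$ earns at most $W(ih)\le iW(h)$ in this quarter, and $1+2+3+4=10$.

For the second claim, let $v(x)\le h$ be the optimal $h$-step reward when the vector $x$ of initial states is known. No policy earns more than $\E\,v(X(\tau))$ in the $h$ steps starting at $\tau$. By aperiodicity this converges, as $\tau\to\infty$, to the mean of $v$ under the stationary distributions. Plans that pull at their first step and then imitate as above show that this mean is at most $W(h+K)\le(1+K/h)W(h)$. \qed
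\end{proof}

\begin{lemma}\label{lem:round}
On stationary arms, Algorithm~\ref{alg:stat} achieves $V\ge\frac25W(h)$.
\end{lemma}
\begin{proof}
\emph{The budgets.} The $k_j$ do not depend on the trajectories, and they sum to $h$. Let $\bar R_j$ interpolate $R_j$ linearly between integers. The first $h$ steps select the $h$ largest increments of these concave functions. So $(k_j)$ maximizes $\sum_j\bar R_j(x_j)$ subject to $\sum_jx_j\le h$.

We claim that $\bar R_j\ge\frac45R_j$. A plan with $x\in(0,1]$ expected pulls makes a first pull with some probability $p\le x$, independently of the arm. Condition the plan on making a first pull, and run it with probability $p/x$. This multiplies both pulls and reward by $1/x$. So $R_j$ is linear on $[0,1]$ and equals $\bar R_j$ there. For $x=l+s$ with an integer $l\ge1$ and $s\in[0,1]$, concavity and monotonicity give
\[ \bar R_j(x)\ge\Bigl((1-s)\tfrac l{l+s}+s\Bigr)R_j(x)\ge\tfrac{1+s^2}{1+s}\,R_j(x)\ge\tfrac45R_j(x). \]
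Consequently $\sum_jR_j(k_j)\ge\frac45W(h)$.

\emph{The plans.} Renumber the arms with $k_j\ge1$ by decreasing $R_j(k_j)/k_j$. Let $Y_j$ be the set of steps at which some arm $j'<j$ is waiting. A waiting arm $j$ is pulled exactly when the step is not in $Y_j$. Since unrecorded pulls are ignored, induction on $j$ shows that $Y_j$ depends only on the trajectories and random choices of the arms $j'<j$.

Condition on $Y_j$, on $\Delta_j$ and on the random choices of the plan of arm $j$. The time of each recorded pull is then determined by the recorded and sampled states up to the previous one. Given the states at these two times, the true states in between are independent of the past and the future, and have the distribution from which the algorithm samples. By induction over the recorded pulls, replacing the sampled states by the true ones does not change the distribution of the times and rewards of the recorded pulls.

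We may therefore assume that the plan runs on the true trajectory, independently of $Y_j$. Each recorded pull ends a wait begun by a request, so arm $j$ has at most $k_j$ recorded pulls in expectation. Each step of $Y_j$ is a recorded pull of an earlier arm, so $\E|Y_j|\le\kappa_j:=\sum_{j'<j}k_{j'}$.

Whenever the plan pulls at a step outside $Y_j$, the arm is waiting and really is pulled. By stationarity, the expected reward of the plan in its $s$-th step does not depend on $\Delta_j$. This step lies in $Y_j$ with probability at most $\kappa_j/h$, because $\Delta_j$ is uniform. Hence
\[
 V\ge\sum_jR_j(k_j)\Bigl(1-\frac{\kappa_j}h\Bigr)
 \ge\sum_j\frac{R_j(k_j)}{k_j}\sum_{l=\kappa_j}^{\kappa_j+k_j-1}\Bigl(1-\frac lh\Bigr)
 \ge\frac12\sum_jR_j(k_j).
\]
The last step is Chebyshev's sum inequality: both factors are nonincreasing along $l=0,\dots,h-1$, and $1-l/h$ has average at least $\frac12$. \qed
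\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:stat}.}
The first claim follows from Lemmas~\ref{lem:relax} and~\ref{lem:round}. For the second, the run with horizon $\ell$ ignores all earlier observations, and the joint distribution of the states at its start tends to the stationary one. By the same lemmas its expected reward is at least $\frac25h\rho^*/(1+K/h)-o(\ell)$, where $h/\ell\to\frac13$. \qed

\section{Extensions and Outlook}

\noindent\textbf{Several pulls per step.}
The loss does not vanish when the numbers of arms and of pulls grow in proportion. In the problem of Theorem~\ref{thm:main}(b), replace each arm by $a$ independent copies that inherit its index function and its rank in ties, and pull the $a$ best arms at each step. At step $t$ the $a$ unpulled copies of $j_t$ exclude all good arms and all later decoys, as before. The index policy thus earns at most $a(16d+2Mk)$, while the optimum is at least $an/2$, for every $a$.\smallskip

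\noindent\textbf{Discounted reward.}
For a discount factor $\gamma$ near $1$, use the same construction with $N=\lfloor1/(1-\gamma)\rfloor$. Let the arms enter $\star$ after step $2n$ and leave it so rarely that later rewards are negligible. Discounting changes the first $2n$ rewards by at most a constant factor. So in the setting where the Gittins index is optimal for rested arms, every deterministic index for restless arms can lose a factor $\tilde\Omega((1-\gamma)^{-1/2})$.\smallskip

\noindent\textbf{Open questions.}
Theorem~\ref{thm:main} leaves a factor $\sqrt{\log N}$. For randomized indices we have determined the exponent of $T$, but have shown only that the exponent of $K$ lies in $(0,\frac12]$. The average-reward lower bound covers only belief-based indices and needs periodic arms, while Algorithm~\ref{alg:stat} uses more memory than the belief. It would be interesting to know whether a belief-based index can earn a constant fraction of $\rho^*$ on all aperiodic problems.

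\appendix
\section{Proof of Theorem~\ref{thm:tool}}

Under $\beta_Z$ the coordinates are independent, and each is stray with probability at most $M/n^2$. So $k$ or more are stray with probability at most $(dM/n^2)^k=n^{-k}$. This is (i).

For (ii), write $wf:=\sum_yw(y)f(y)$, which is a function of $Z$. For a positive random variable $Y$ put $\|Y\|_{-q}:=(\E Y^{-q})^{-1/q}$, and put $\|0\|_{-q}:=0$. For $f\ge0$ put $\|f\|_{q/2}:=(\operatorname{avg}f^{q/2})^{2/q}$, with the uniform average. We show that
\begin{equation}\label{eq:rh}
 \|wf\|_{-q}\ \ge\ \|f\|_{q/2}\qquad\text{for all }f\ge0 .
\end{equation}
The proof is by induction on the number of coordinates, with $n$, $F$ and $q$ fixed. Since $w>0$, the variable $wf$ is positive unless $f=0$.

\subsubsection{One Coordinate}
Let $\theta:=n^{-2q}=2/\sqrt F\le\frac12$. By scaling, assume that $g:=f^{q/2}$ has average $1$, and let $\sigma^2$ be its variance. We must show that $\E(wf)^{-q}\le1$.

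From $wf\ge n^{-2}\max f$ we get $(wf)^q\ge\theta\max g^2$. This settles the case $\max g^2\ge1/\theta$, so assume $g\le\theta^{-1/2}$. As $\max g\ge1$, we still have $(wf)^q\ge\theta$. Moreover, by concavity of $x\mapsto x^q$,
\[ (wf)^q\ \ge\ Y:=\frac1F\sum_{l=1}^Fg(Z_{1,l})^2 . \]
The mean of $Y$ is $\mu:=1+\sigma^2$, and
\[
 \operatorname{Var}Y\le\frac{\operatorname{avg}(g^2-1)^2}F\le\frac{(1+\theta^{-1/2})^2\sigma^2}F\le\frac{4\sigma^2}{\theta F}=\theta\sigma^2 .
\]
For all $x\ge0$,
\[ \frac1{\max\{\theta,x\}}\ \le\ \frac1\mu-\frac{x-\mu}{\mu^2}+\frac{(x-\mu)^2}{\theta\mu^2}. \]
For $x\ge\theta$ this holds because replacing $\theta$ by $x$ on the right gives exactly $1/x$. For $x<\theta$ it holds because the right side is decreasing on $[0,\mu]$ and equals $1/\theta$ at $x=\theta$. Taking expectations at $x=Y$,
\[ \E(wf)^{-q}\le\frac1\mu+\frac{\sigma^2}{\mu^2}\le\frac{1+\sigma^2}\mu=1 . \]

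\subsubsection{Adding a Coordinate}
The functional $\|\cdot\|_{-q}$ is superadditive. To see this, let $Y,Y'$ be positive, with $a:=\|Y\|_{-q}$ and $a':=\|Y'\|_{-q}$. Then $(Y+Y')/(a+a')$ is a convex combination of $Y/a$ and $Y'/a'$. By convexity of $x\mapsto x^{-q}$, its $(-q)$-th moment is at most $1$.

Let $f_a$ be $f$ with the first coordinate fixed to $a$, and let $w'$ be the product of the weights of the other coordinates. Then $wf=\sum_aw_1(a)\,w'f_a$. Fix the first row of $Z$ and take $\|\cdot\|_{-q}$ with respect to the other rows. By superadditivity and the induction hypothesis, the result is at least $\sum_aw_1(a)\|f_a\|_{q/2}$. Now take $\|\cdot\|_{-q}$ with respect to the first row, and apply the one-coordinate case to the function $a\mapsto\|f_a\|_{q/2}$. Its $\|\cdot\|_{q/2}$ equals $\|f\|_{q/2}$, which proves \eqref{eq:rh}.

\subsubsection{Conclusion}
If $f$ takes values in $[0,1]$, then $\operatorname{avg}f^{q/2}\ge\operatorname{avg}f\ge u$, so \eqref{eq:rh} gives $\E(wf)^{-q}\le u^{-2}$. By Markov's inequality, $wf\ge u^{3/q}$ with probability at least $1-u$. The total mass of $w$ is $(1+M/n^2)^d\le e^{1/n}\le2$, and (ii) follows. \qed

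\end{document}
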